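# Nonparametric Regression with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the regression function have Hölder smoothness $s>0$ on $\Re^p$, and let the design points be iid from an arbitrary probability measure $\rho$. Let $h_n(x)$ be the radius $r$, capped at one, at which $nr^{2s}\rho(B(x,r))$ reaches one. For Gaussian errors and $0<q\le2$, we prove that the minimax risk under the loss $\int|\hat m-m|^q\,d\rho$ is $\int h_n^{sq}\,d\rho$, up to constants free of $n$ and $\rho$. One linear estimator, which uses $s$ but not $\rho$, attains this risk. It also attains the optimal exponent $s/(2s+d(x))$ at almost every point that has a pointwise dimension $d(x)$. For $s>1$ we find the limits of such results. The formula fails for every $q>2$. If balls have probability at least of order $r^d$, with $d\le p-1$, the worst-case pointwise rate at almost every point carries a power of $\log n$, with critical exponent $(s-1)/(2s+d)$. This loss occurs even on $C^1$ manifolds. We also give a central limit theorem for a modified local polynomial estimator, and a forecasting bound for bounded time series designs with martingale errors and no mixing condition.

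*AMS subject classifications:* 62G08; 62C20; 62M10; 28A80.

*Key words and phrases:* minimax rate; singular design; small-ball probability; pointwise dimension; multifractal measure; local polynomials; nonlinear prediction.

## 1. INTRODUCTION

Suppose that we observe pairs $(X_i,Y_i)$ with $X_i\in\Re^p$ and

$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors have conditional mean zero, and the $X_i$ have a common law $\rho$, the design measure. If $m$ has smoothness $s$ and $\rho$ has a density bounded away from zero and infinity on a cube, the optimal mean squared error has order $n^{-2s/(2s+p)}$ (Stone, 1982).

State vectors of chaotic systems usually have no density. Motivated by a conjecture of Farmer and Sidorowich (1988), Lu (1999) studied the Nadaraya–Watson estimator at points where $\rho(B(x,r))\sim cr^d$. For $s\le1$ he obtained asymptotic normality and the rate $n^{-s/(2s+d)}$. He left higher-order fitting as an open problem, and suspected that it might require information about $\rho$ beyond the probabilities of balls.

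The difficulty is geometric. To exploit smoothness $s>1$ one must reproduce polynomials. A singular measure may put almost all the mass of a ball close to a hyperplane or another algebraic set, and ball probabilities do not detect this.

Later work has gone in three directions. Local averaging is now understood for very general designs; see Guerre (2000), Kpotufe (2011), and Schafgans and Zinde-Walsh (2026). Higher smoothness has been treated for designs with regular structure, such as smooth manifolds (Bickel and Li, 2007) and univariate densities (Gaïffas, 2009). Finally, there are upper bounds for all $s$ in terms of the box dimension of the support; see Nakada and Imaizumi (2020), Hamm and Steinwart (2021), Jiao *et al.* (2023), and Nagler and Langer (2026). The box dimension ignores how mass is distributed, and it can give the wrong exponent for a particular design (Example 1). The closest result in approximation theory is that of Kesseböhmer and Wiegmann (2023), who find the exponents of Sobolev widths for general compactly supported measures. We know of no earlier determination of the minimax risk for every design.

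This paper gives one, and uses it to answer Lu's question. Let $h_n(x)$ be the radius, capped at one, at which $nr^{2s}\rho(B(x,r))$ reaches one. For iid observations with standard normal errors, Theorem 1 states that

$$\inf_{T}\sup_m E\int|T-m|^q\,d\rho\ \asymp\ \int h_n(x)^{sq}\,\rho(dx),\qquad 0<q\le2. \tag{1.2}$$

This holds for every $s>0$, every $n$, and every probability measure on $\Re^p$, with constants depending only on $s,p,q$. No doubling, dimension, or tail condition is imposed. The same estimator attains the exponent $s/(2s+d(x))$ at almost every point with a pointwise dimension (Theorem 2). A modified local polynomial estimator is asymptotically normal at almost all such points (Theorem 3).

For finer questions Lu's suspicion is correct. When $s>1$, two nearly isometric designs can have polynomially different risks for any $q>2$ (Example 2). For designs with $\rho(B(x,r))\ge ar^d$ and $d\le p-1$, the extent of the failure is governed by

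$$q^*=\frac{2s+d}{s-1}. \tag{1.3}$$

The usual integrated rate holds for $q<q^*$ and can fail for $q>q^*$ (Theorem 5). The pointwise rate $(\log n)^\gamma n^{-s/(2s+d)}$ is attainable almost everywhere for all such designs if and only if $\gamma>1/q^*$ (Theorem 4).

Section 2 defines the estimator, Section 3 treats independent observations, and Section 4 treats time series. Examples are in Section 5, and the proofs are in the Appendix.

## 2. A GENERAL SETUP

### 2.1. Smoothness Conditions

Balls are closed and $|\cdot|$ is the Euclidean norm. Put $\ell=\lceil s\rceil-1$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ on $\Re^p$, and let $D=\dim\mathcal P$.

(A) The function $m$ belongs to the class $\mathcal F$ of functions on $\Re^p$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant one.

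(B) The pairs $(X_i,Y_i)$ are iid, $E(e_i\mid X_i)=0$, and $v(X_i)=E(e_i^2\mid X_i)\le\sigma^2$.

Constants $c,C$ may depend on $s,p,\sigma$ and the fixed parameters of a statement, but never on $n$. They do not depend on $\rho$ except through such parameters.

If $T_zm\in\mathcal P$ is the Taylor polynomial of $m\in\mathcal F$ at $z$, then

$$|(m-T_zm)(x)|\le C|x-z|^s,\qquad |\nabla(m-T_zm)(x)|\le C|x-z|^{s-1}, \tag{2.1}$$

where the second bound is for $s>1$.

Call a smooth function $f$ a *bump of scale* $r\le1$ if $|\partial^\nu f|\le Cr^{s-|\nu|}$ for $|\nu|\le\ell+1$. Any finite sum of bumps with disjoint supports belongs to $\mathcal F$ after multiplication by a small constant, whatever their scales. We fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(0,1/2)$ and supported in the open unit ball.

The minimax risk is

$$R_n(\rho,q)=\inf_T\sup_{m\in\mathcal F}E\int|T(x)-m(x)|^q\,\rho(dx).$$

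Here, and in all lower bounds, the observations are iid, the errors are standard normal and independent of the design, and $T$ may depend on $\rho$. If $n\int(m_0-m_1)^2d\rho\le1$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$. Hence, for every $T$ and $x$,

$$\sum_{j=0,1}P_{m_j}\Big\{|T(x)-m_j(x)|\ge\tfrac12|m_0(x)-m_1(x)|\Big\}\ge\tfrac12. \tag{2.2}$$

### 2.2. The Design Measure

For any Borel probability measure $\rho$, define

$$g_n(x)=\min\{r>0:\ nr^{2s}\rho(B(x,r))\ge1\},\qquad h_n(x)=\min\{1,g_n(x)\}.$$

Both functions are 1-Lipschitz, because $B(x,r)\subset B(y,r+|x-y|)$. Also,

$$g_n\ge n^{-1/(2s)},\qquad g_{2n}\le g_n\le2^{1/(2s)}g_{2n}. \tag{2.3}$$

This balance of bias and variance is familiar for univariate densities; see Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024).

The *pointwise dimension* is $d(x)=\lim_{r\to0}\log\rho(B(x,r))/\log r$, when this limit exists and is finite. In that case $h_n(x)=n^{-1/(2s+d(x))+o(1)}$.

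For $d>0$ and $0<a\le1$, put

$$E_a=\{x:\ \rho(B(x,r))\ge ar^d\text{ for all }0<r\le1\}.$$

A probability measure is *$d$-regular* if every ball of radius $r\le1$ centered in its support has mass between two constant multiples of $r^d$.

*Remark 1.* By Marstrand's theorem (Mattila, 1995, Chap. 14), the exact law $\rho(B(x,r))\sim c(x)r^d$ can hold on a set of positive measure only if $d$ is an integer. A theory for typical points of a fractal design must therefore avoid that assumption.

### 2.3. The Estimator and Two Lemmas

For a point $x$ and weights $w\in\Re^n$, let

$$\beta(w)=\sup_{m\in\mathcal F}\Big|m(x)-\sum_iw_im(X_i)\Big|.$$

Our estimator is $\hat m(x)=\sum_iw_iY_i$, where $w$ minimizes $\beta(w)^2+|w|^2$. The criterion is strictly convex, and its minimizer is continuous in $x$ and the design points. The estimator has no bandwidth and uses no knowledge of $\rho$.

Its accuracy is controlled by

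$$\omega_n(x)=\sup\Big\{|m(x)|:\ m\in\mathcal F,\ \sum_{i=1}^nm(X_i)^2\le1\Big\}.$$

Note that $\omega_n\le1$ and that $\omega_n$ is nonincreasing in $n$. The estimator and the next lemma belong to the classical theory of optimal recovery (Donoho, 1994).

**LEMMA 1.** *The weights satisfy $\beta(w)^2+|w|^2\le\omega_n(x)^2$. Under* (A) *and* (B), *the mean squared error of $\hat m(x)$ given the design is therefore at most $C\omega_n(x)^2$.*

The task is to bound $\omega_n$ without geometric assumptions. Some locations may be badly placed relative to the sample, but the following lemma shows that there are few of them.

**LEMMA 2.** *Let $X_0,X_1,\dots,X_n$ be iid with law $\rho$. Let $V$ be a Borel set and $z\in\Re^p$.*

(a) *We have*

$$E\{\omega_n(X_0)^2;\,X_0\in V\}\le C\Big(\frac1n+\int_V|x-z|^{2s}\rho(dx)\Big).$$

(b) *Suppose that $s>1$, $V\subset B(z,r)$, $b>0$, $0<\lambda\le1$, and $k=\lceil2/\lambda^2\rceil$. With probability at most $Dk/n$, the following three events all occur: $X_0\in V$; the ball $B(X_0,b)$ contains more than $(D+1)k$ of $X_1,\dots,X_n$; and*

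$$\omega_n(X_0)>C\{\lambda+b(r+b)^{s-1}\}.$$

Part (a) uses the exchangeability of leverages, as in Forster and Warmuth (2002). Part (b) uses bases of maximal volume, also called barycentric spanners (Awerbuch and Kleinberg, 2008). Its counting argument is related to the star number of Hanneke and Yang (2015). The proofs are in Subsections A.1 and A.2.

## 3. INDEPENDENT OBSERVATIONS

### 3.1. Integrated Risk

**THEOREM 1.** *Let $\rho$ be any Borel probability measure on $\Re^p$, and let $s>0$ and $n\ge1$.*

(i) *Under* (A) *and* (B), *for $0<q\le2$,*

$$E\int|\hat m-m|^q\,d\rho\le C\int h_n^{sq}\,d\rho.$$

(ii) *For every $q>0$, $R_n(\rho,q)\ge c\int h_n^{sq}\,d\rho$.*

*The constants depend only on $s,p,q$ and, in* (i), *on $\sigma$.*

*Remark 2.* A bi-Lipschitz map of the support changes $h_n$ by a bounded factor. For $q\le2$, the order of the minimax risk is therefore a bi-Lipschitz invariant of the design, although such maps do not preserve smoothness $s>1$.

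When $\rho([0,1)^p)=1$, let $Q$ range over the half-open dyadic subcubes of $[0,1)^p$, and write $|Q|$ for the side length. Put

$$a_Q=\rho(Q)|Q|^{2s},\qquad \Psi_n=\frac1n\sum_Q\log(1+na_Q),\qquad u^*=\inf\Big\{u>0:\sum_Qa_Q^u<\infty\Big\}.$$

**COROLLARY 1.** (i) *For every $\rho$, with $Z$ ranging over finite, possibly empty, subsets of $\Re^p$,*

$$R_n(\rho,2)\asymp\inf_Z\Big\{\int\min\{1,\operatorname{dist}(x,Z)\}^{2s}\rho(dx)+\frac{\#Z}{n}\Big\}.$$

(ii) *If $\rho([0,1)^p)=1$, then $c\Psi_n/\log^2n\le R_n(\rho,2)\le C\Psi_n$ for $n\ge2$, and*

$$\limsup_{n\to\infty}\frac{\log R_n(\rho,2)}{\log n}=u^*-1.$$

(iii) *If $\rho([0,1)^p)=1$, then $R_n(\rho,2)=o(n^{-2s/(2s+p)})$ if and only if $\rho$ is singular.*

Part (i) identifies regression with quantization of order $2s$ (Graf and Luschgy, 2000). The relation between quantization exponents and the multifractal quantity $u^*$ is due to Kesseböhmer, Niemann, and Zhu (2023). Part (iii) gives an exact form to Lu's thesis that singular design helps.

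### 3.2. Pointwise Rates and Asymptotic Normality

**THEOREM 2.** *Let $\rho$ be arbitrary, assume* (A) *and* (B), *and let $\gamma>1/2$. For $\rho$-almost every $x$, uniformly in $m\in\mathcal F$,*

$$\hat m(x)-m(x)=O_p\{h_n(x)^s(\log n)^\gamma\}.$$

*Conversely, for every $x$, $n$, and estimator, some $m\in\mathcal F$ gives an error of at least $ch_n(x)^s$ with probability at least $1/4$. In particular, the minimax rate is $n^{-s/(2s+d(x))+o(1)}$ at almost every point where $d(x)$ exists.*

For a central limit theorem we must also keep individual weights small. Fix $\alpha>0$, and let $N$ be the number of design points in $B(x,n^{-\alpha})$. Consider weights supported on these points such that $\sum_iw_iP(X_i)=P(x)$ for all $P\in\mathcal P$. Among them, minimize

$$\|w\|_1+\frac{N}{\log^2n}\|w\|_\infty, \tag{3.1}$$

breaking ties by least Euclidean norm. Put $\check m(x)=\sum_iw_iY_i$, or zero if no such weights exist. Minimizing $|w|$ instead would give the usual local polynomial estimator with the uniform kernel.

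**THEOREM 3.** *Let $\rho$ be arbitrary and assume* (A) *and* (B). *Suppose that $v$ is continuous and positive, and that $E(|e_1|^{2+\delta}\mid X_1)$ is bounded for some $\delta>0$. For $\rho$-almost every $x$ at which $d(x)$ exists and $\alpha d(x)<1<\alpha(2s+d(x))$, the weights exist with probability tending to one, and*

$$\frac{\check m(x)-m(x)}{v(x)^{1/2}|w|}\xrightarrow{\rm dist}N(0,1).$$

*Moreover, $1/N\le|w|^2\le C\log^2n/N$ with probability tending to one.*

### 3.3. What Ball Probabilities Do Not Determine

In this subsection $s>1$, $d>0$, and $q^*$ is given by (1.3). For $s\le1$, Lu's power law gives a pointwise rate with no logarithm. This is no longer true.

**THEOREM 4.** (i) *Assume* (A) *and* (B), *and let $\gamma>1/q^*$. For $\rho$-almost every $x$ with $\liminf_{r\to0}r^{-d}\rho(B(x,r))>0$, uniformly in $m\in\mathcal F$,*

$$\hat m(x)-m(x)=O_p\{(\log n)^\gamma n^{-s/(2s+d)}\}.$$

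(ii) *Let $\mu$ be any $d$-regular probability measure on $\Re^{p-1}$, and let $0<\varepsilon\le1$. There is a $C^1$ function $H$ with $|\nabla H|\le\varepsilon$ such that the image $\rho$ of $\mu$ under $\zeta\mapsto(\zeta,H(\zeta))$ has the following property. For $\rho$-almost every $x$ and every $K<\infty$,*

$$\limsup_{n\to\infty}\ \inf_T\sup_{m\in\mathcal F}P\big\{|T(x)-m(x)|>K(\log n)^{1/q^*}n^{-s/(2s+d)}\big\}\ge\tfrac14.$$

*Remark 3.* Take $p=d+1$ and $\mu$ uniform on $[0,1]^d$. Then $\rho$ has a continuous positive density on a $C^1$ manifold, and $\rho(B(x,r))\sim c(x)r^d$ at every interior point. Yet at almost every point no estimator attains $n^{-s/(2s+d)}$ uniformly over $\mathcal F$, even when $\rho$ is known.

For large $q$ the loss is polynomial.

**THEOREM 5.** *Let $0<d\le p-1$, $q>0$, and $q\ne q^*$. Let $a>0$ be sufficiently small in terms of $d$ and $p$. Then*

$$\sup_{\rho:\ \rho(E_a)=1}R_n(\rho,q)\asymp\begin{cases}n^{-qs/(2s+d)},&q<q^*,\\ n^{-(q+d)/(2+d)},&q>q^*.\end{cases}$$

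*The estimator $\hat m$ attains these bounds under* (A) *and* (B), *provided that $E(|e_1|^q\mid X_1)$ is bounded.*

Above $q^*$ the rate does not involve $s$. As $q\to\infty$, the exponent for the $L^q$ norm tends to $1/(2+d)$, which is the Nadaraya–Watson exponent for Lipschitz functions.

## 4. TIME SERIES DATA

### 4.1. Dependence Condition

For forecasting along the observed series, mixing can be dispensed with.

(C) There is a filtration $\{\mathcal G_t\}$ such that $X_t$ is $\mathcal G_{t-1}$-measurable, $e_t$ is $\mathcal G_t$-measurable, $E(e_t\mid\mathcal G_{t-1})=0$, and $E(e_t^2\mid\mathcal G_{t-1})\le\sigma^2$. Every $X_t$ has law $\rho$, and $\rho([0,1)^p)=1$.

This allows bounded stationary autoregressions. It also allows designs generated by a deterministic map with any invariant measure on the cube.

### 4.2. Theorem

Let $c_Q$ be the center of $Q$. Define the square-summable feature vector $\phi(x)$ by

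$$\phi_{Q,\nu}(x)=|Q|^s\,1_Q(x)\Big(\frac{x-c_Q}{|Q|}\Big)^\nu,\qquad|\nu|\le\ell.$$

Put $\phi_t=\phi(X_t)$ and $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i'$. We use the forecast of Vovk (2001) and Azoury and Warmuth (2001),

$$\tilde m_t=\phi_t'\Lambda_t^{-1}\sum_{i<t}Y_i\phi_i.$$

**THEOREM 6.** *Under* (A) *and* (C), *for $n\ge2$,*

$$\frac1n\sum_{t=1}^nE\{\tilde m_t-m(X_t)\}^2\le C\Psi_n\le C(\log n)^2R_n(\rho,2).$$

For iid data, averaging the successive forecast functions gives an estimator whose risk is at most the time-averaged risk. So no forecaster can improve on $R_n(\rho,2)$ under (C), and arbitrary dependence costs at most a factor of order $\log^2n$. For $d$-regular $\rho$, direct summation gives $\Psi_n\le Cn^{-2s/(2s+d)}$, and there is no loss in order.

## 5. EXAMPLES

**5.1. EXAMPLE 1 (Multifractal Regression).** Let $X=\sum_{i\ge1}2^{-i}\xi_i$, where the $\xi_i$ are independent Bernoulli variables with parameter $\pi\in(0,1)$. Its law is invariant under the doubling map. The exponent $u^*$ solves

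$$\pi^u+(1-\pi)^u=4^{su}.$$

The numbers $a_Q^{u^*}$ are additive, so they sum to one over the maximal intervals with $a_Q<1/n$. Each term has order $n^{-u^*}$. The number of these intervals therefore has order $n^{u^*}$, and the number of intervals with $a_Q\ge1/n$ is one less. Corollary 1 gives $R_n(\rho,2)=n^{u^*-1+o(1)}$.

For $\pi=0.1$ and $s=2$, the exponents for squared error are as follows.

| Quantity | Dimension | Exponent |
|---|---|---|
| Bound from the box dimension | 1 | 0.800 |
| Integrated minimax risk | 0.873 | 0.821 |
| Minimax rate at almost every point | 0.469 | 0.895 |

The dimension that governs the integrated risk is $2su^*/(1-u^*)$. It depends on the smoothness as well as on the design.

**5.2. EXAMPLE 2 (The Restriction $q\le2$ Is Sharp).** Let $p=2$, $s>1$, $q>2$, and $b=n^{-1/(2s)}$, with $n$ large. Put mass $1/(nb^2)$ at $(-b,0)$, and divide the rest equally among the points $(jb,0)$, $0\le j\le\ell$. Averaging at the heavy atoms and extrapolating along the line gives risk $O(n^{-q/2})$.

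Now move the light atom to $(-b,\varepsilon b)$, where $0<\varepsilon<1$ is fixed. All distances change by a factor of at most $1+\varepsilon^2$. Apply (2.2) to zero and to a function equal near the origin to a small multiple of the second coordinate. The risk is at least $c\varepsilon^qb^{q-2}/n$. The ratio of the two risks is thus at least of order $n^{(q-2)(s-1)/(2s)}$.

## 6. CONCLUDING REMARKS

For every design and every smoothness, ball probabilities determine the order of the integrated risk for $q\le2$ and the pointwise exponent almost everywhere. For $s>1$ they do not determine higher moments of the error or the exact pointwise rate.

Some questions are not settled here. Our estimators require $s$ to be known. At $q=q^*$, the proof of Theorem 5 leaves a factor $\log n$ between the bounds. We do not know whether the logarithms in Theorem 6 are necessary. Finally, Theorem 3 concerns the weights (3.1), and we make no such claim for the ordinary least squares fit.

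## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

Let $\|f\|$ be the norm with unit ball $\mathcal F$, and write $f(X)=(f(X_i))_{i\le n}$. By homogeneity,

$$|f(x)|\le\omega_n(x)\max\{\|f\|,|f(X)|\}.$$

Extend the functional $(f,f(X))\mapsto f(x)$ to the product of the Hölder space and $\Re^n$, with the maximum norm, by the Hahn–Banach theorem. This gives $f(x)=L(f)+w'f(X)$ with $\|L\|+|w|\le\omega_n(x)$. Since $\|L\|=\beta(w)$, the minimum of the criterion is at most $\omega_n(x)^2$. ∎

### A.2. Proof of Lemma 2

Call $m\in\mathcal F$ *admissible* if $\sum_{j=0}^nm(X_j)^2\le2$. Let $\Omega_i$ be the supremum of $|m(X_i)|$ over admissible $m$. Since $|m|\le1$, we have $\omega_n(X_0)\le\Omega_0$. The definition is symmetric in the $n+1$ points. Put $I=\{0\le i\le n:X_i\in V\}$.

(a) Let $S=\sum_{i\in I}|X_i-z|^{2s}$. Let $\Pi$ be the orthogonal projection of $\Re^I$ onto the restrictions of $\mathcal P$. For admissible $m$ and $P=T_zm$, (2.1) gives $\sum_{j\in I}P(X_j)^2\le C(1+S)$. Also $P(X_i)^2\le\Pi_{ii}\sum_{j\in I}P(X_j)^2$. Hence

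$$\Omega_i^2\le C\Pi_{ii}(1+S)+C|X_i-z|^{2s},\qquad i\in I.$$

Since $\operatorname{tr}\Pi\le D$, we obtain $\sum_{i\in I}\Omega_i^2\le C(1+S)$. Take expectations and divide by $n+1$.

(b) We use the following fact.

(S) *Any finite family in $\mathcal P$ has a subfamily of at most $D$ members such that every member of the family is a linear combination of these with coefficients in $[-1,1]$.*

To see this, choose from the family a basis of its span with the largest absolute determinant, and apply Cramer's rule.

For each $i\in I$, choose an admissible $m_i$ with $|m_i(X_i)|\ge\Omega_i/2$. By (S), there is $J\subset I$ with $\#J\le D$ such that

$$T_zm_i=\sum_{j\in J}c_{ij}T_zm_j,\qquad|c_{ij}|\le1.$$

An admissible function exceeds $\lambda$ in absolute value at no more than $k$ indices. Thus the set $W$ of indices $l\in\{0,\dots,n\}$ with $|m_j(X_l)|>\lambda$ for some $j\in J$ has at most $Dk$ elements.

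Suppose that $i\in I\setminus W$ and that $B(X_i,b)$ contains more than $(D+1)k$ of the points. One of them, $X_l$, has $l\notin W$ and $|m_i(X_l)|\le\lambda$. The function $f=m_i-\sum_{j\in J}c_{ij}m_j$ satisfies

$$f/(D+1)\in\mathcal F,\qquad T_zf=0,\qquad|f(X_l)|\le(D+1)\lambda.$$

By (2.1), $|f(X_i)-f(X_l)|\le Cb(r+b)^{s-1}$. Since $i\notin W$,

$$\Omega_i/2\le|f(X_i)|+D\lambda\le(2D+1)\lambda+Cb(r+b)^{s-1}.$$

So at most $Dk$ indices in $I$ have a ball containing that many points and violate this bound. Exchangeability completes the proof. ∎

### A.3. Proof of Theorem 1

Write $g=g_n$, $h=h_n$, and $B_z=B(z,g(z))$. Each use of Lemma 2(a) costs $1/n$, so each center $z$ must contribute that much to $\int h^{2s}d\rho$. We place the centers near local minima of $g$. The keystone cubes of Fefferman, Israel, and Luli (2014) play a similar role.

**LEMMA 3.** *There is a finite set $Z\subset\{g\le1\}$ with the following properties.*

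(i) *The balls $B_z$, $z\in Z$, are disjoint. On $B_z$ we have $h\le2g(z)$, and $\int_{B_z}h^{2s}d\rho\ge4^{-s}/n$.*

(ii) *For every $x$ with $g(x)\le1$, some $z\in Z$ satisfies $|x-z|\le5g(x)$ and $g(z)\le2g(x)$.*

*Proof.* Call $y$ *low* if $g(y)\le1$ and $g\ge g(y)/2$ on $B_y$. Start from $x$ with $g(x)\le1$. If the current point is not low, move within its ball to a point where $g$ is less than half as large. By (2.3) this process stops. It ends at a low point $y$ with $|x-y|\le2g(x)$ and $g(y)\le g(x)$.

Now select low points with disjoint balls, one at a time. At each step, choose a point whose value of $g$ is at most twice the infimum over the points still available. Each ball has mass at least $1/n$, so the selection ends within $n$ steps. Let $Z$ be the selected set.

For a low point $y$, let $z$ be the first selected point whose ball meets $B_y$. Then $y$ was available when $z$ was chosen. Hence $g(z)\le2g(y)$ and $|y-z|\le3g(y)$, which proves (ii).

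On $B_z$ we have $g(z)/2\le h\le2g(z)$. Together with $g(z)^{2s}\rho(B_z)\ge1/n$, this proves (i). ∎

*Upper bound.* Fix $t>0$. Assign each $x$ with $g(x)\le\min\{t,1\}$ to the first $z$ provided by Lemma 3(ii), and apply Lemma 2(a) to each nonempty cell. The integral terms sum to at most $C\int_{h\le t}h^{2s}d\rho$.

A center with a nonempty cell has $g(z)\le2t$, and so $B_z\subset\{h\le4t\}$. By Lemma 3(i), the terms $1/n$ sum to at most $C\int_{h\le4t}h^{2s}d\rho$. On $\{g>1\}$ we have $\omega_n\le1=h$. Therefore

$$E\int_{h\le t}\omega_n^2\,d\rho\le C\int_{h\le4t}h^{2s}\,d\rho,\qquad t>0.$$

Multiply by $\kappa t^{-\kappa-1}$ and integrate over $t>0$, or take $t=1$ if $\kappa=0$. This yields

$$E\int\omega_n^2h^{-\kappa}\,d\rho\le C\int h^{2s-\kappa}\,d\rho,\qquad0\le\kappa\le2s. \tag{A.1}$$

With $\kappa=(2-q)s$, Hölder's inequality gives

$$E\int\omega_n^q\,d\rho\le\Big(E\int\omega_n^2h^{-\kappa}d\rho\Big)^{q/2}\Big(\int h^{sq}d\rho\Big)^{1-q/2}\le C\int h^{sq}\,d\rho.$$

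Lemma 1 and Jensen's inequality prove (i).

*Lower bound.* Take a maximal disjoint family of balls $B(x_i,h_i/20)$, where $h_i=h(x_i)$. For every $x$, some $i$ satisfies $|x-x_i|\le(h(x)+h_i)/20$. Since $h$ is 1-Lipschitz, the balls $B(x_i,h_i/4)$ cover $\Re^p$, and $h\le5h_i/4$ on the $i$th ball.

If $B(x_i,h_i/2)$ meets $B(x_j,h_j/2)$, then $h_i/3\le h_j\le3h_i$. By comparison of volumes, each of these larger balls meets at most $C$ others. They can therefore be divided into $C$ disjoint families. Some finite part $I$ of one family satisfies

$$\sum_{i\in I}h_i^{sq}\rho(B(x_i,h_i/4))\ge c\int h^{sq}\,d\rho. \tag{A.2}$$

For $\theta\in\{0,1\}^I$ and a small constant $c_0$, put

$$m_\theta(x)=c_0\sum_{i\in I}\theta_ih_i^s\chi\big(2(x-x_i)/h_i\big)\in\mathcal F.$$

Since $h_i/2<g(x_i)$, we have $nh_i^{2s}\rho(B(x_i,h_i/2))\le4^s$. Thus (2.2) applies to any two functions whose indices differ in one coordinate.

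Draw $\theta$ uniformly. At each $x\in B(x_i,h_i/4)$, any estimator then errs by at least $c_0h_i^s/2$ with probability at least $1/4$. Integration and (A.2) prove (ii). ∎

### A.4. Proof of Corollary 1

(i) The set $Z$ of Lemma 3 shows that the infimum is at most $C\int h_n^{2s}d\rho\le CR_n(\rho,2)$. Conversely, given any $Z$, apply Lemma 2(a) to its Voronoi cells within distance one of $Z$. Use $\omega_n\le1$ elsewhere, and then apply Lemma 1.

(ii) Call $Q$ *heavy* if $na_Q\ge1$, and *light* otherwise. The heavy cubes form a finite tree containing the unit cube, and

$$\#\{Q\text{ heavy}\}+n\sum_{Q\text{ light}}a_Q\le Cn\Psi_n. \tag{A.3}$$

Let $Z$ consist of the centers of the heavy cubes. On a maximal light cube $Q$, we have $\operatorname{dist}(x,Z)\le C|Q|$. Part (i) gives $R_n(\rho,2)\le C\Psi_n$.

Conversely, fix any finite $Z$. Summing a geometric series at each $x$ gives

$$\sum_{Q:\operatorname{dist}(Q,Z)\ge|Q|}a_Q\le C\int\min\{1,\operatorname{dist}(x,Z)\}^{2s}\rho(dx).$$

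There are at most $C\#Z$ other cubes at each level. Their contribution to $n\Psi_n$ is at most

$$C\#Z\sum_{k\ge0}\log(1+n4^{-sk})\le C\#Z\log^2n.$$

Part (i) now gives $\Psi_n\le CR_n(\rho,2)\log^2n$.

For $0<u\le1$, we have $n\Psi_n\le u^{-1}n^u\sum_Qa_Q^u$, and the series converges at $u=1$. On the other hand, if $n\Psi_n=O(n^u)$, then $\#\{Q:a_Q\ge1/n\}=O(n^u)$. In that case $\sum_Qa_Q^{u'}<\infty$ for all $u'>u$. This identifies the upper limit.

(iii) By differentiation of measures (Mattila, 1995, Chap. 2), $r^{-p}\rho(B(x,r))$ tends to some $L(x)\in(0,\infty]$ for $\rho$-almost every $x$. The limit is finite on the absolutely continuous part and infinite on the singular part. Thus $n^{1/(2s+p)}h_n\to L^{-1/(2s+p)}$ almost everywhere.

A cube of diameter $r$ that meets $\{h_n>r\}$ has mass at most $1/(nr^{2s})$. Hence $\rho\{h_n>r\}\le C/(nr^{2s+p})$, and the functions $n^{2s/(2s+p)}h_n^{2s}$ are uniformly integrable. Their integrals converge to $\int L^{-2s/(2s+p)}d\rho$. This vanishes exactly when $\rho$ is singular. ∎

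### A.5. Proof of Theorem 2

Take $\kappa=2s$ in (A.1). By Fubini's theorem, for almost every $x$,

$$\sum_{j\ge1}j^{-2\gamma}\,\omega_{2^j}(x)^2/h_{2^j}(x)^{2s}<\infty\qquad\text{almost surely}.$$

Monotonicity of $\omega_n$ and (2.3) give $\omega_n(x)=o\{h_n(x)^s(\log n)^\gamma\}$ almost surely. Lemma 1 gives the upper bound.

For the lower bound, apply (2.2) to zero and the single bump $c_0h_n(x)^s\chi(2(\cdot-x)/h_n(x))$. ∎

### A.6. Proof of Theorem 3

For $j\ge1$, partition $\Re^p$ into congruent cubes $Q$ of diameter $2^{-\alpha(j+1)}$. Let $Q^*$ be the closed $2^{-\alpha j}$-neighborhood of $Q$, so that $\sum_Q\rho(Q^*)\le C$. Retain the cubes with $2^j\rho(Q^*)\ge j^2$, and put $k_Q=\lceil2^j\rho(Q^*)/j^2\rceil$.

Consider $X_0,\dots,X_{2^j}$. Call an index $i$, with $X_i$ in a retained cube $Q$, *bad* if some $P_i\in\mathcal P$ has $|P_i(X_i)|>D$, while $|P_i|\le1$ at all but $k_Q$ of the other points in $Q$.

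Apply (S) to these polynomials. At each bad point, one of the at most $D$ selected polynomials must exceed one in absolute value. Hence $Q$ contains at most $D(k_Q+1)$ bad indices. By exchangeability,

$$P(0\text{ is bad})\le\sum_QD(k_Q+1)2^{-j}\le C/j^2.$$

By the Borel–Cantelli lemma and Fubini's theorem, for almost every value $x$ of $X_0$, the index 0 is almost surely not bad for all large $j$. If $\alpha d(x)<1$, the cube $Q$ containing $x$ is eventually retained.

Fix such $x$ and $j$. Equip the weights on the sample points in $Q$ with the norm $\|w\|_1+k_Q\|w\|_\infty$. The dual unit ball consists of the sums $y+y'$ with $\|y\|_\infty\le1$ and $\|y'\|_1\le k_Q$. If the values of $P\in\mathcal P$ lie in this ball, then $|P|\le2$ at all but $k_Q$ points, and so $|P(x)|\le2D$. The Hahn–Banach theorem provides weights that reproduce $\mathcal P$ at $x$ and satisfy

$$\|w\|_1+k_Q\|w\|_\infty\le2D.$$

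For $2^j\le n<2^{j+1}$, we have $Q\subset B(x,n^{-\alpha})\subset Q^*$. Also $N/EN\to1$ in probability, and $EN=n^{1-\alpha d(x)+o(1)}$. So with probability tending to one, $N\le4j^2k_Q$ and the minimum in (3.1) is at most $C$. The minimizing weights sum to one, and therefore

$$\frac1N\le|w|^2\le\|w\|_1\|w\|_\infty\le\frac{C\log^2n}{N}.$$

By (2.1), the conditional bias divided by $|w|$ is at most $Cn^{-\alpha s}N^{1/2}$, which tends to zero in probability. The conditional variance is $v(x)|w|^2(1+o(1))$. The conditional Lyapunov ratio is at most

$$C(\|w\|_\infty/|w|)^\delta\le C(N^{-1/2}\log^2n)^\delta,$$

which also tends to zero in probability. The central limit theorem follows. ∎

### A.7. Upper Bounds in Theorems 4 and 5

Put $\eta=n^{-1/(2s+d)}$. For $A\ge1$, define

$$\lambda=A\eta^s,\qquad b=\eta A^{-2/d},\qquad r=\eta A^{(d+2)/(d(s-1))}. \tag{A.4}$$

Then $b\le r$, and

$$nb^d\lambda^2=1,\qquad br^{s-1}=\lambda,\qquad(b/r)^d=A^{-q^*}. \tag{A.5}$$

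Let $\bar A$ be the value of $A$ at which $r=1$. At that value, $b$ and $\lambda$ both equal $\bar\lambda=n^{-1/(2+d)}$.

Let $1\le A\le\bar A$ and $k=\lceil2/\lambda^2\rceil$. Choose $K_a$ with $aK_a^d=6(D+1)$, and take $n$ so large that $K_a\eta\le1$. For $x\in E_a$, the expected number of design points in $B(x,K_ab)$ is at least $2(D+1)k$. By Chernoff's bound, the number exceeds $(D+1)k$ except with probability $e^{-k/2}\le\exp(-\bar\lambda^{-2})$.

A packing argument covers $E_a$ by $Cr^{-d}$ balls of radius $r$. Apply Lemma 2(b) in each, with $K_ab$ in place of $b$. By (A.5), $r^{-d}k/n\le CA^{-q^*}$, and so

$$P\{X_0\in E_a,\ \omega_n(X_0)>CA\eta^s\}\le CA^{-q^*}+\exp(-\bar\lambda^{-2}). \tag{A.6}$$

At $A=\bar A$ we can say more. Suppose that $B(x,K_a\bar\lambda)$ contains more than $k$ design points. Any $m$ in the definition of $\omega_n$ has absolute value at most $\bar\lambda$ at one of them. Since its gradient is bounded, $|m(x)|\le C\bar\lambda$. Thus

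$$P\{X_0\in E_a,\ \omega_n(X_0)>C\bar\lambda\}\le\exp(-\bar\lambda^{-2}). \tag{A.7}$$

For Theorem 4(i), take $n=2^j$ and $A=j^\gamma$ in (A.6). The bounds are summable because $\gamma q^*>1$. The Borel–Cantelli lemma, Fubini's theorem, and monotonicity give $\omega_n(x)=O\{(\log n)^\gamma\eta^s\}$ almost surely, for almost every $x\in E_a$. Every point of positive lower density lies in some $E_{1/i}$. Lemma 1 finishes the proof.

For Theorem 5, the conditional $q$th moment of the error is at most $C\omega_n(x)^q$. This follows from Lemma 1 and, when $q>2$, the Marcinkiewicz–Zygmund inequality. Integrate (A.6), using (A.7) and $\omega_n\le1$, to obtain

$$E\,\omega_n(X_0)^q\le C\eta^{sq}\Big(1+\int_1^{\bar A}A^{q-q^*-1}dA\Big)+C\exp(-\bar\lambda^{-2}).$$

This is $O(\eta^{sq})$ for $q<q^*$. For $q>q^*$ it is $O(\bar\lambda^q\bar A^{-q^*})=O(\bar\lambda^{q+d})$. ∎

### A.8. Lower Bounds in Theorems 4 and 5

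Write points of $\Re^p$ as $(\zeta,y)$ with $y\in\Re$. Fix a smooth compactly supported function $G$ with $G(y)=y$ for $|y|\le1$.

*Theorem 5.* Let $\mu$ be a $d$-regular measure on $\Re^{p-1}$, such as a product of Cantor or uniform measures. Its image on the graph of any 1-Lipschitz function satisfies $\rho(E_a)=1$ when $a$ is small. For the flat graph, Theorem 1(ii) gives the bound $c\eta^{sq}$.

For the other bound, take the graph of $c\bar\lambda\chi((\zeta-z)/\bar\lambda)$, where $z\in\operatorname{supp}\mu$. For small $c'$, the function $m=c'G(y)$ belongs to $\mathcal F$ and satisfies $n\int m^2d\rho\le1$. It is at least $c''\bar\lambda$ on a set of mass at least $c''\bar\lambda^d$. Now (2.2) gives a lower bound of order $\bar\lambda^{q+d}$. ∎

*Theorem 4*(ii). We add sparse bumps to the graph at many scales. Let $S=\operatorname{supp}\mu$. Constants in this proof may depend on the regularity constants of $\mu$.

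*Step 1: Construction.* For a large integer $L$ and $k\ge3$, put $n_k=L^k$ and $A_k=(k\log k)^{1/q^*}$. Define $\lambda_k,b_k,r_k$ by (A.4), and put

$$\delta_k=(b_k/r_k)^d=\frac1{k\log k}.$$

Given a small $\tau\le1/2$, choose $L$ so that $b_{k+1}\le\tau b_k$ and $r_{k+1}\le\tau r_k$.

Since $\sum\delta_k=\infty$, we can choose successive disjoint finite intervals of integers $I_1,I_2,\dots$ such that

$$c_1\le\sum_{k\in I_i}\delta_k\le2c_1.$$

Each block $I_i$ may start as late as we wish. The small constants $c_1$ and $\tau$ are fixed in Step 2.

For $k\in I_i$, in increasing order, let $Z_k$ be a maximal $4r_k$-separated subset of

$$S\setminus\bigcup_{j\in I_i,\ j<k}\ \bigcup_{z\in Z_j}B(z,b_j+2r_k). \tag{A.8}$$

Put $\varepsilon_i=\varepsilon2^{-i}/\|\nabla\chi\|_\infty\le1/2$, and

$$H_k(\zeta)=\varepsilon_ib_k\sum_{z\in Z_k}\chi\big((\zeta-z)/b_k\big).$$

Set $H_k=0$ for $k$ outside the blocks, and let $H=\sum_kH_k$. Within a block all the supports are disjoint, so the sum over $I_i$ has gradient at most $\varepsilon2^{-i}$. Hence $H$ is $C^1$ and $|\nabla H|\le\varepsilon$.

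Let $U_i$ be the sum of the $H_k$ over the blocks before $I_i$. It is smooth and compactly supported. We start $I_i$ so late that, for every $k\in I_i$,

$$r_k\le\tfrac14,\qquad|\partial^\nu U_i|\le r_k^{1-|\nu|}\quad(1\le|\nu|\le\ell+1),\qquad\varepsilon_i(\log k)^{1/q^*}\ge i. \tag{A.9}$$

*Step 2: Almost every point lies on infinitely many bumps.* Call $B(z,b_k/2)$, $z\in Z_k$, a *core*. Fix $\zeta_0\in S$ and $0<t\le1/4$. Take $i$ so large that $r_k\le t/10$ on $I_i$.

For $j\in I_i$, the ball $B(\zeta_0,2t)$ contains at most $C(t/r_j)^d$ points of $Z_j$. So the part of $B(\zeta_0,t/2)$ removed in (A.8) has $\mu$-measure at most

$$Ct^d\sum_{j\in I_i,\ j<k}\{\delta_j+(r_k/r_j)^d\}\le Ct^d\Big(2c_1+\frac{\tau^d}{1-\tau^d}\Big).$$

Choose $c_1$ and $\tau$ so that this is at most $\frac12\mu(B(\zeta_0,t/2))$. The choice does not depend on $\zeta_0$ or $t$.

The remaining part of $S\cap B(\zeta_0,t/2)$ is covered by balls of radius $4r_k$ centered in $Z_k$. Hence at least $c(t/r_k)^d$ cores of stage $k$ lie in $B(\zeta_0,t)$. The cores of a block are disjoint, so their mass in that ball is at least

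$$ct^d\sum_{k\in I_i}\delta_k\ge c_2\,\mu(B(\zeta_0,t)).$$

By Fatou's lemma applied to complements, the set of points lying in cores of infinitely many blocks has relative measure at least $c_2$ in every such ball. The differentiation theorem shows that this set has full measure.

*Step 3: Two functions that cannot be distinguished.* Fix $k\in I_i$ and $z\in Z_k$. By (A.8), the earlier bumps of block $i$ vanish on $B(z,r_k)$. On this ball, therefore,

$$0\le H-U_i=\sum_{j\ge k}H_j\le b_k\le r_k.$$

For $j\ge k$, at most $C(r_k/r_j)^d$ bumps of stage $j$ meet the ball. Minkowski's inequality gives

$$\Big(\int_{B(z,r_k)}(H-U_i)^2d\mu\Big)^{1/2}\le Cr_k^{d/2}\sum_{j\ge k}\delta_j^{1/2}b_j\le Cb_k^{1+d/2}. \tag{A.10}$$

Define

$$m(\zeta,y)=c_3\,r_k^s\,\chi\Big(\frac{\zeta-z}{r_k}\Big)\,G\Big(\frac{y-U_i(\zeta)}{r_k}\Big).$$

By (A.9), this is $c_3$ times a bump of scale $r_k$. So $m\in\mathcal F$ for a small $c_3$ that does not depend on $k$. By (A.10) and (A.5), after decreasing $c_3$ if necessary,

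$$n_k\int m^2d\rho\le Cc_3^2\,n_kr_k^{2s-2}b_k^{2+d}=Cc_3^2\le1.$$

If $x=(\zeta,H(\zeta))$ with $\zeta$ in the core around $z$, then (A.5) and (A.9) give

$$m(x)\ge c_3\varepsilon_i\lambda_k\ge c\,i\,(\log n_k)^{1/q^*}n_k^{-s/(2s+d)}.$$

By Step 2, almost every $x$ has this property for arbitrarily large $i$. Applying (2.2) to zero and $m$ proves the assertion. ∎

### A.9. Proof of Theorem 6

We first recall the deterministic inequality of Vovk and of Azoury and Warmuth, with its short proof. Put $y_t=\sum_{i\le t}Y_i\phi_i$ and $l_t=\phi_t'\Lambda_t^{-1}\phi_t$. Then

$$M_t:=\min_\theta\Big\{\sum_{i\le t}(Y_i-\theta'\phi_i)^2+|\theta|^2\Big\}=\sum_{i\le t}Y_i^2-y_t'\Lambda_t^{-1}y_t.$$

Since $\Lambda_{t-1}^{-1}-\Lambda_t^{-1}=\Lambda_t^{-1}\phi_t\phi_t'\Lambda_t^{-1}/(1-l_t)$, we have

$$M_t-M_{t-1}\ge(Y_t-\tilde m_t)^2-Y_t^2l_t.$$

Moreover, $l_t=1-\det\Lambda_{t-1}/\det\Lambda_t$, so that $\sum_{t\le n}l_t\le\log\det\Lambda_n$.

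Both $l_t$ and $\tilde m_t$ are $\mathcal G_{t-1}$-measurable. Summing and taking expectations gives, for every deterministic $\theta$,

$$\sum_{t\le n}E\{\tilde m_t-m(X_t)\}^2\le n\int(\theta'\phi-m)^2d\rho+|\theta|^2+(1+\sigma^2)E\log\det\Lambda_n. \tag{A.11}$$

By Hadamard's and Jensen's inequalities,

$$E\log\det\Lambda_n\le\sum_{Q,\nu}\log\Big(1+n\int\phi_{Q,\nu}^2\,d\rho\Big)\le Dn\Psi_n.$$

This step uses only the marginal law of the $X_t$.

It remains to choose $\theta$. On the unit cube, use the coefficients of the Taylor polynomial of $m$ at its center. On each other heavy cube $Q$, with parent $Q'$, use the coefficients of $T_{c_Q}m-T_{c_{Q'}}m$. Use zero on the light cubes.

By (2.1), the polynomial attached to $Q$ is bounded by $C|Q|^s$ on $Q$. Its coefficients in the basis $\phi_{Q,\nu}$ are therefore bounded, and $|\theta|^2\le C\#\{Q\text{ heavy}\}$. On a maximal light cube $Q$, the sum $\theta'\phi$ telescopes to $T_{c_{Q'}}m$, so that $|\theta'\phi-m|\le C|Q|^s$ there.

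By (A.3), the right side of (A.11) is at most $Cn\Psi_n$. Corollary 1(ii) gives the second inequality of the theorem. ∎

## REFERENCES

1. B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* **74** (2008), 97–114.
2. K. S. Azoury and M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, *Machine Learning* **43** (2001), 211–246.
3. P. J. Bickel and B. Li, Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.* **54** (2007), 177–186.
4. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.
5. J. D. Farmer and J. J. Sidorowich, Exploiting chaos to predict the future and reduce noise, *in* "Evolution, Learning, and Cognition" (Y. C. Lee, Ed.), pp. 277–330, World Scientific, Singapore, 1988.
6. C. Fefferman, A. Israel, and G. K. Luli, Sobolev extension by linear operators, *J. Amer. Math. Soc.* **27** (2014), 69–145.
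7. J. Forster and M. K. Warmuth, Relative expected instantaneous loss bounds, *J. Comput. System Sci.* **64** (2002), 76–102.
8. S. Gaïffas, Uniform estimation of a signal based on inhomogeneous data, *Statist. Sinica* **19** (2009), 427–447.
9. S. Graf and H. Luschgy, "Foundations of Quantization for Probability Distributions," Springer, Berlin, 2000.
10. E. Guerre, Design adaptive nearest neighbor regression estimation, *J. Multivariate Anal.* **75** (2000), 219–244.
11. T. Hamm and I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, *Ann. Statist.* **49** (2021), 3153–3180.
12. S. Hanneke and L. Yang, Minimax analysis of active learning, *J. Mach. Learn. Res.* **16** (2015), 3487–3602.
13. Y. Jiao, G. Shen, Y. Lin, and J. Huang, Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors, *Ann. Statist.* **51** (2023), 691–716.
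14. M. Kesseböhmer, A. Niemann, and S. Zhu, Quantization dimensions of compactly supported probability measures via Rényi dimensions, *Trans. Amer. Math. Soc.* **376** (2023), 4661–4678.
15. M. Kesseböhmer and L. Wiegmann, Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in Euclidian measure spaces, arXiv:2303.01320, 2023.
16. S. Kpotufe, $k$-NN regression adapts to local intrinsic dimension, *Adv. Neural Inform. Process. Systems* **24** (2011).
17. Z.-Q. Lu, Nonparametric regression with singular design, *J. Multivariate Anal.* **70** (1999), 177–201.
18. P. Mattila, "Geometry of Sets and Measures in Euclidean Spaces," Cambridge Univ. Press, Cambridge, UK, 1995.
19. T. Nagler and S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539, 2026.
20. R. Nakada and M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, *J. Mach. Learn. Res.* **21**, No. 174 (2020), 1–38.
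21. M. Schafgans and V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750, 2026.
22. J. Schmidt-Hieber and P. Zamolodtchikov, Local convergence rates of the nonparametric least squares estimator with applications to transfer learning, *Bernoulli* **30** (2024), 1845–1877.
23. C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982), 1040–1053.
24. V. Vovk, Competitive on-line statistics, *Internat. Statist. Rev.* **69** (2001), 213–248.
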